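\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\umax}{u_{\rm max}}

\begin{document}

\title{\LARGE \bf A Short Proof of Connected Multi-Agent Deployment\\
in Polygonal Environments with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obermeyer, Ganguli, and Bullo showed that $\lfloor\frac{n+2h-1}{2}\rfloor$
robotic agents, released at one vertex of an unknown polygon with $n$ vertices
and $h$ holes, can spread out to see all of it without ever breaking their
line-of-sight network. This article gives a short proof of that result, using
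a different algorithm in the same model of exact sensing and lossless
communication. The agents run one depth-first search of a constrained Delaunay
triangulation, and every agent left behind stands on two of the diagonals
crossed. This invariant gives connectivity, coverage, and the number of
agents. Any $N\ge\max\{1,\lfloor\frac{n+2h-2}{2}\rfloor\}$ agents suffice, no
map is stored, and each message holds a constant number of coordinates and
identifiers. If the diameter is bounded and only travel time is counted, the
deployment takes time $\OO(n+h)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A team of robots sent to watch an unfamiliar building has to disperse to see
around corners, and it has to stay together to communicate. Obermeyer,
Ganguli, and Bullo \cite{OGB} formalized this task as the \emph{Distributed
Visibility-Based Deployment Problem with Connectivity}. Agents start together
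in an unknown polygon with $n$ vertices and $h$ holes, and they sense and
communicate along lines of sight. They must come to see the whole polygon
while their visibility graph stays connected. The main result of \cite{OGB} is
that a distributed algorithm achieves this with
$\lfloor\frac{n+2h-1}{2}\rfloor$ agents. For environments of bounded diameter
the travel time is $\OO(n^2+nh)$, and it is $\OO(n+h)$ under a further
assumption on the perimeters of certain visibility polygons. Our purpose is to
give a simpler proof that such an algorithm exists.

If the polygon is known in advance, the question is one about connected guards
in an art gallery. Without holes and for $n\ge4$, the worst-case number of
guards is $\lfloor\frac{n-2}{2}\rfloor$ \cite{AH,HP,Pinciu}. With holes,
Ahlfeld and Hecker \cite{AH} showed that $\lfloor\frac{n+2h-2}{2}\rfloor$
guards suffice. \.Zyli\'nski \cite{Zyl} obtained connected guard sets from
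vertex covers of the diagonals of a triangulation; see \cite[Sec.~1.2]{AR} for
a survey.

If the polygon is unknown, the guards must also explore it. Ganguli, Cort\'es,
and Bullo \cite{GCB} and Ashok et al.\ \cite{Ashok} treat polygons without
holes, and Meriaux et al.\ \cite{Meriaux} analyze a centralized rule for
orthogonal polygons with holes. In \cite{OGB} the agents grow a tree of
star-convex cells whose branches may collide behind a hole. Collisions are
resolved by three cell statuses, two inspection tours per cell, and priority
and waiting rules. The bound on the number of agents needs, in addition, a
parity rule for choosing vantage points and a protocol for exchanging cells.

The work closest to ours is that of Augustine and Ramachandran \cite{AR},
whose agents act in synchronous rounds. Given coordinates in a common frame,
they need $\OO(n)$ rounds, $\OO(\log n)$ bits of persistent memory, and
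$\lfloor\frac{n+2h-2}{2}\rfloor$ agents. An additional construction lowers
this number to $\lfloor\frac{n+h-2}{2}\rfloor$. With weaker sensing they need
$\OO(n^4)$ rounds. Their algorithms emulate a centralized procedure of
\cite{Ashok}: construct a triangulation, cover a spanning tree of its dual
graph from the leaves upward by paths of three triangles, and post a guard at
a common vertex of each path. One induction counts the guards and another
gives coverage and connectivity. The emulation is a further layer. In its most
direct form one agent maps the entire polygon. In the form used for weak
sensing, each new leaf causes the cover to be recomputed up to the root.

The contribution of this article is an argument with no centralized procedure
to emulate. A token performs a depth-first search of a triangulation that is
fixed from the start and can be computed locally. Call the diagonals it
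crosses \emph{doors}. We maintain the following invariant.
\begin{quote}
Each door is kept by one agent, who stands on it. The token holder keeps at
most one door, and every other agent keeps two or none.
\end{quote}
The keepers mark the visited triangles, so the search needs no map. They see
those triangles and link them, which gives coverage and connectivity. Finally,
$N$ agents cannot run out before $2N$ doors have been opened, which gives the
bound. Each step of the search preserves the invariant by at most one exchange
between two agents in the same triangle.

Several ingredients are borrowed. An agent on two doors is the guard of a
three-triangle path in \cite{Ashok,AR}, and guarding diagonals is the
viewpoint of \cite{Zyl}. Our exchange is an online form of the standard parity
argument for Kotzig's theorem that a connected graph with an even number of
edges splits into paths of length two \cite{Kotzig}. The triangulation is the
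constrained Delaunay triangulation \cite{LL,Chew}, which Asano, Mulzer, and
Wang \cite{AMW} also traverse without storing it. Apart from the existence and
size of a triangulation, we prove everything we use.

We prove the result of \cite{OGB} as a statement about what the agents can
achieve; we do not analyze the pseudocode of that article. Each guarantee of
its convergence theorem, its time bound, and its memory and message bounds
\cite[Sec.~VI-D]{OGB} is established for the new algorithm, in the same model.
One agent is saved when $n\ge5$ is odd, and the perimeter assumption is not
needed. In view of \cite{AR}, we claim novelty for the proof and not for these
bounds. Unlike the algorithm of \cite{OGB}, ours explores one branch at a
time.

Sections~\ref{sec:notation}--\ref{sec:model} fix the notation, the problem,
and the model. Section~\ref{sec:partition} describes the triangulation,
Section~\ref{sec:deployment} gives the deployment algorithm and its analysis,
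and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:notation}

We write $[a,b]$ and $]a,b[$ for closed and open segments, and $abc$ for a
closed triangle. The environment $\EE$ is a closed polygonal region with $n$
vertices and $h$ holes. Points $p$ and $q$ \emph{see} each other if
$[p,q]\subset\EE$, and the points seen from $p$ form the \emph{visibility
polygon} $\VV(p)$. In particular, any two points of a triangle contained in
$\EE$ see each other. The \emph{visibility graph} joins two agents whenever
they see each other.

A \emph{triangulation} of $\EE$ is a subdivision into nondegenerate triangles,
meeting face to face, whose vertices are exactly those of $\EE$. A side shared
by two triangles is a \emph{diagonal}, and the two triangles are
\emph{neighbors}. Every other side is an edge of $\EE$. The \emph{dual graph},
which joins neighbors, is connected because $\interior(\EE)$ is connected and
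contains no vertex. We use the following classical fact
\cite[Lemmas~5.1 and~5.2]{OR}: $\EE$ has a triangulation, and every
triangulation has
\[
  m = n+2h-2
\]
triangles. Counting sides shows that it has $(3m-n)/2=m-1+h$ diagonals.

\section{Problem Description and Assumptions}
\label{sec:problem}

There are $N\ge1$ agents, all initially at a vertex $p_\emptyset$ of $\EE$,
and they know nothing about $\EE$. They must reach positions from which they
jointly see $\EE$, and their visibility graph must be connected at every
instant. We adopt the assumptions of \cite{OGB}.
\begin{enumerate}
\item The environment does not change. Its boundary consists of $h+1$ disjoint
  simple polygons, one outer and one for each hole.
\item All agents run the same program, and they have identifiers
  $0,\dots,N-1$.
\item Agents are points that block neither sight nor motion.
\item Agents that see each other can agree on a local reference frame.
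\item Messages are neither lost nor corrupted.
\end{enumerate}
We make no general position assumption.

\section{Network of Visually-Guided Agents}
\label{sec:model}

The agent model is also that of \cite{OGB}. An agent at $p$ senses, relative
to itself, the polygon $\VV(p)$ together with the agents and the vertices of
$\EE$ in it. Sensing and geometric computation are exact. An agent can follow
any segment in $\EE$ at speed $\umax$, retaining its local frame on the way.

Agents that see each other can exchange messages and, as in \cite{OGB}, read
each other's states. There is no common clock. We measure storage in
\emph{words}, each holding one coordinate or identifier. In the
fixed-resolution accounting of \cite{OGB}, a word is $\OO(1)$ bits.

\section{Local Partition Algorithm}
\label{sec:partition}

Cells reached along different routes around a hole cannot overlap if they all
belong to one triangulation. We therefore want a triangulation in which the
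triangle beyond a side can be recognized from that side. The constrained
Delaunay triangulation has this property. For completeness we include the
usual proof by lifting and flipping, with a symbolic perturbation to break
ties (cf.\ \cite[Ch.~1]{Edel}).

Fix two perpendicular directions, called the \emph{axes}, and any origin. Let
$i(v)\in\{1,\dots,n\}$ be the rank of the vertex $v$ in the lexicographic
order of coordinates, and give $v$ the height
$w(v)=\|v\|^2+\varepsilon^{i(v)}$. For noncollinear vertices $a,b,c$, let
$\ell_{abc}$ be the affine function that agrees with $w$ at these three
points, and let their circumcircle have center $o$ and radius $r$. If
$v=\alpha a+\beta b+\gamma c$ is a fourth vertex, with
$\alpha+\beta+\gamma=1$, then
\begin{equation}
\label{eq:test}
  w(v)-\ell_{abc}(v)=\bigl(\|v-o\|^2-r^2\bigr)+\varepsilon^{i(v)}
  -\alpha\varepsilon^{i(a)}-\beta\varepsilon^{i(b)}-\gamma\varepsilon^{i(c)}.
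\end{equation}
This is a nonzero polynomial in $\varepsilon$. Fix $\varepsilon>0$ so small
that each of these finitely many polynomials has the sign of its lowest-order
nonzero term. Then \eqref{eq:test} is never zero, and it is negative only if
$v$ lies in the closed circumdisk of $abc$. Its sign can be computed from the
axes and the relative positions of the four points, without knowing
$\varepsilon$, the origin, or the ranks.

Given vertices $a,b$ and an open half-plane bounded by the line through them,
a \emph{candidate} is a vertex $v$ in that half-plane with $abv\subset\EE$. A
candidate $v$ \emph{beats} another candidate $c$ if $w(v)<\ell_{abc}(v)$.
Exactly one of the two beats the other, because $\ell_{abv}-\ell_{abc}$
vanishes on the line and so has the same nonzero sign at $v$ and at $c$.

\begin{lemma}[Locally Computable Triangulation]
\label{lm:local}
For each choice of axes, $\EE$ has a triangulation $\Delta$ with the following
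property. An agent that knows the axes and a side $[a,b]$ of a triangle of
$\Delta$, and that stands on $[a,b]$, can compute the one or two triangles of
$\Delta$ having that side.
\end{lemma}
\begin{IEEEproof}
For a triangulation of $\EE$, let $F:\EE\to\mathbb{R}$ agree with $w$ at the
vertices and be affine on each triangle. Choose $\Delta$ to minimize
$\int_\EE F$.

We claim that $w(v)>\ell_{abc}(v)$ for any neighbors $abc$ and $abv$ in
$\Delta$. Otherwise $v$ lies in the closed circumdisk of $abc$. Then $]c,v[$
lies in the open disk, so it meets the line through $a$ and $b$ at a point of
$]a,b[$. The two triangles thus form a strictly convex quadrilateral.
Replacing its diagonal $[a,b]$ by $[c,v]$ lowers $F$ at the crossing point,
hence throughout the interior of the quadrilateral, and changes $F$ nowhere
else. This contradicts minimality. By the claim,
$F=\max\{\ell_{abc},\ell_{abv}\}$ near each point of $]a,b[$. So $F$ is
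locally convex on $\interior(\EE)$.

Now let $abc\in\Delta$, and let $v\ne c$ be a candidate for $a,b$ in the
half-plane containing $c$. Choose $z$ interior to both $abc$ and $abv$. Except
for its endpoint $v$, the segment $[z,v]$ lies in $\interior(\EE)$. The
continuous function $F-\ell_{abc}$ is therefore convex on $[z,v]$. It vanishes
near $z$, so it is nonnegative at $v$. Hence $c$ beats every other candidate.

An agent at $p\in[a,b]$ can recognize the candidates, since $abv\subset\EE$ if
and only if $abv\subset\VV(p)$. In each half-plane it scans them, replacing
its current choice whenever that choice is beaten, and it ends with $c$. If
$\Delta$ has no triangle on $[a,b]$ in that half-plane, then $[a,b]$ is an
edge of $\EE$ and there are no candidates.
\end{IEEEproof}

\section{Distributed Deployment Algorithm}
\label{sec:deployment}

One agent at a time, the \emph{scout}, holds a token. The token records a
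\emph{current triangle} $T\in\Delta$ and the directions of the axes relative
to $T$. The scout extends the covered region by \emph{opening} a diagonal of
$T$.

\begin{definition}[Doors, Cells, and Phantom Walls]
An opened diagonal is a \emph{door}. The triangle from which it was opened is
the \emph{parent} of the triangle on its other side. The \emph{cells} are the
initial triangle, called the \emph{root}, and the triangles that have a door
as a side. A diagonal between two cells that is not a door is a \emph{phantom
wall}.
\end{definition}

As in \cite{OGB}, the phantom walls are the boundaries between cells that the
tree of cells does not cross. Each door is stored, together with its parent
and child triangles, by one agent, its \emph{keeper}. An agent that keeps two
doors is a \emph{sentry}. An agent with no door and no token is a
\emph{spare}. Sentries and spares act only when the scout tells them to.

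\subsection{Scout Behavior}

Table~\ref{tab:deploy} gives the whole algorithm. It relies on the fact that
any two sides of a triangle meet: a scout that keeps one side of $T$ can reach
any other side without leaving its door. The only difficulty arises when the
scout must backtrack through one door while keeping another. In step~3(b) it
then becomes a sentry and relieves an agent that is able to go on.

\begin{table}[ht]
\caption{Distributed Deployment Algorithm}
\label{tab:deploy}
\normalsize
\hrule\medskip
Initially there are no doors and agent $0$ is the scout. It chooses the axes
and an edge of $\EE$ at $p_\emptyset$, and lets $T$ be the triangle of
$\Delta$ on that edge. The following \emph{round} is then repeated.
\begin{enumerate}
\item[1.] \emph{Look.} The scout is at a vertex of $T$. It walks to a second
  vertex of $T$, along its door if it keeps one. From these two vertices it
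  finds the neighbors of $T$, the doors of $T$ and of those neighbors, and the
  keepers of these doors.
\item[2.] \emph{Choose.} Let $T'$ be a neighbor of $T$ that has no door. If
  there is none, let $T'$ be the parent of $T$. If there is no parent either,
  halt. Let $d$ be the side common to $T$ and $T'$.
\item[3.] \emph{Take a door.}
  \begin{enumerate}
  \item[(a)] Suppose $d$ is not a door. The scout walks to an endpoint of $d$,
    along its door if it keeps one, then opens $d$ and keeps it. If it now
    keeps two doors, it passes the token to a spare, or halts if there is no
    spare.
  \item[(b)] Suppose $d$ is a door and the scout keeps a door $f\ne d$. Let
    $s$ be the keeper of $d$, and let $g$ be the other door of $s$. Put $x=g$
    if $g$ is a side of $T$, and $x=d$ otherwise. The scout walks along $f$ to
    the vertex common to $f$ and $x$, takes $x$ over from $s$, and passes the
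    token to $s$.
  \item[(c)] In all other cases nothing is done.
  \end{enumerate}
\item[4.] \emph{Cross.} The agent now holding the token selects an endpoint of
  $d$, taking its own position if that is one. It and all spares walk straight
  there. When all have arrived, it sets $T\leftarrow T'$.
\end{enumerate}
\medskip\hrule
\end{table}

For example, let $\Delta$ consist of a central triangle with sides
$d_1,d_2,d_3$ and one further triangle on each side. Let $N=2$, and let the
root be the outer triangle on $d_1$. Agent $0$ opens $d_1$ and then $d_2$, and
becomes a sentry. Agent $1$ receives the token, comes back through $d_2$,
opens $d_3$, and comes back again. It cannot take $d_3$ into the root. So it
takes over $d_2$, and agent $0$, now keeping only $d_1$, returns the token to
the root.

\begin{lemma}[Door Invariant]
\label{lm:invariant}
The agents can carry out every step of Table~\ref{tab:deploy}, and the
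following statements hold.
\begin{enumerate}
\item At all times, every agent is in a cell, and every door has exactly one
  keeper, who stands on it.
\item At the start of each round, the scout and all spares are at one vertex
  of the cell $T$. The scout keeps either no door or a single side of $T$.
  Every other agent keeps either no door or two sides of one cell.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both statements hold initially. Assume that they hold at the start of a round.

Every side of $T$ contains one of the two vertices visited in step~1. From
that vertex the scout computes the neighbor beyond the side, if there is one,
by Lemma~\ref{lm:local}. It sees all of that neighbor and all of $T$, so by
(i) it sees the keepers of all their doors. It also sees all spares, since
they are in $T$. This is all the information the round requires. Every motion
and exchange of the round takes place in $T$, and in steps~1 and~3 no keeper
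leaves its door.

We claim that after step~3, every agent without the token keeps no door or two
sides of one cell, and that, unless the algorithm has halted,
\begin{quote}
$(*)$ the token holder either keeps no door, or keeps a single side of $T'$
and stands at an endpoint of $d$.
\end{quote}

In case (a), a scout that had no door now keeps just $d$. A scout that had a
door now keeps two sides of $T$ and stands on both, and its successor keeps
nothing. In case (c), the scout keeps $d$ or nothing, and it is at a vertex of
$T$.

In case (b), statement (ii) says that $s$ keeps two sides $d,g$ of one cell.
So $s$ stands at their common vertex, which is an endpoint of $d$. That cell
has $d$ as a side, so it is $T$ or $T'$. If it is $T$, then $s$ gives up $g$
and retains $d$. If it is $T'$, then $s$ gives up $d$ and retains $g$. Either
way $s$ retains one side of $T'$ and gives up a side $x$ of $T$. Moreover
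$x\ne f$, because these doors had different keepers. The former scout thus
keeps two sides of $T$ and stands on both. This proves the claim.

By $(*)$, no keeper moves in step~4, so (i) holds throughout the round. Since
$d$ is now a door, $T'$ is a cell. The endpoints of $d$ are vertices of $T'$,
so the claim gives (ii) for the next round.
\end{IEEEproof}

\subsection{Performance Analysis}

All the guarantees follow from Lemma~\ref{lm:invariant} and the usual
properties of depth-first search.

\begin{theorem}[Convergence]
\label{thm:convergence}
Let $N\ge1$ agents as in Sections~\ref{sec:problem} and~\ref{sec:model} start
at a vertex of an environment with $n$ vertices and $h$ holes, and let them
run the algorithm of Table~\ref{tab:deploy}. Put $m=n+2h-2$. Then
\begin{enumerate}
\item the visibility graph of the agents is connected at all times;
\item every cell is permanent from its creation, and the algorithm halts
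  within $2m-1$ rounds, with exactly $\min\{m,2N+1\}$ cells;
\item if $N\ge\lfloor\frac{n+2h-2}{2}\rfloor$, and in particular if
  $N\ge\lfloor\frac{n+2h-1}{2}\rfloor$, then from the halting time on, the
  cells cover $\EE$ and every point of $\EE$ is seen by an agent; and
\item there are never more than $h$ phantom walls, and under the hypothesis of
  (iii) there are exactly $h$ from the halting time on.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The only cell that can lack a door is the root before the first opening, and
at that stage the root is $T$ itself. So a neighbor of $T$ has no door exactly
when it is not a cell. Each opening therefore attaches one new cell. Thus the
cells and doors form a rooted subtree of the dual graph, the \emph{partition
tree}. No step alters or removes a cell or a door.

For (i), apply Lemma~\ref{lm:invariant}(i). Every agent is in a cell, agents
in the same cell see each other, and two cells joined by a door both contain
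its keeper. Since the partition tree is connected, so is the visibility graph.

For (ii), note that each round but the last moves $T$ along an edge of the
partition tree. A door is crossed from parent to child only in the round that
opens it. Successive crossings of a tree edge have opposite directions, so
each door is crossed at most twice. There are at most $m-1$ doors, hence at
most $2m-1$ rounds.

If the algorithm halts in step~3(a), then all $N$ agents keep two doors, and
there are $2N+1$ cells. If it halts in step~2, then $T$ is the root and all
its neighbors are cells. Every other cell has at some point been left for its
parent, and all its neighbors were cells by then. As the dual graph is
connected, all $m$ triangles are cells. The number of cells never exceeds $m$,
and it never exceeds $2N+1$ because no agent keeps more than two doors. This
proves (ii).

For (iii), the hypothesis $N\ge\lfloor m/2\rfloor$ says that $2N+1\ge m$. So
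all triangles become cells. Each cell contains an agent, namely the keeper of
one of its doors, or the scout if $m=1$. That agent sees the whole cell.

For (iv), extend the partition tree to a spanning tree of the dual graph. The
extension uses no phantom wall, since one would close a cycle. It uses $m-1$
of the $m-1+h$ diagonals, which leaves $h$. If all triangles are cells, these
$h$ diagonals are all phantom walls.
\end{IEEEproof}

\begin{remark}[Environments without Holes]
For $h=0$ and $n\ge4$, the bound $\lfloor\frac{n-2}{2}\rfloor$ in (iii) is
optimal in the worst case, even for a polygon known in advance \cite{AH,HP}.
We make no optimality claim for $h>0$.
\end{remark}

\begin{theorem}[Time to Convergence]
In the setting of Theorem~\ref{thm:convergence}, let $D$ be the Euclidean
diameter of $\EE$, and count only travel time. Then the halting time satisfies
\[
  t^*\le \frac{6D}{\umax}\,(n+2h-2).
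\]
In particular, $t^*=\OO(n+h)$ for environments of bounded diameter.
\end{theorem}
\begin{IEEEproof}
There are fewer than $2m$ rounds. In a round, motion occurs only in steps 1,
3, and 4. In each of these steps the moving agents simultaneously follow one
segment each, which takes time at most $D/\umax$.
\end{IEEEproof}

\begin{lemma}[Memory and Communication Complexity]
Let $k$ be the largest number of vertices of $\EE$ seen from one point (the
largest vertex count of a vertex-limited visibility polygon, in the
terminology of \cite{OGB}). The state of an agent and each message take
$\OO(1)$ words. With its sensor reading and copies of the states of all
visible agents, an agent needs $\OO(N+k)$ words. These figures are within the
bounds of \cite{OGB}, which are $\OO(k)$ for messages and $\OO(Nk)$ for
memory.
\end{lemma}
\begin{IEEEproof}
A state consists of an identifier, at most two doors, a destination, and, for
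the scout, the token and its findings about $T$ and at most three neighbors. A
message carries a state, a door, the token, or a destination. A visibility
polygon has $\OO(k)$ corners, since each is a visible vertex of $\EE$ or the
far end of a line of sight through one. The scan in Lemma~\ref{lm:local}
retains one candidate at a time.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The deployment result of Obermeyer, Ganguli, and Bullo follows from a
depth-first search of a locally computable triangulation in which each agent
left behind keeps two doors. The algorithm has no special rule for holes. They
enter the analysis only through the numbers of triangles and diagonals.

The argument uses exact geometry and a single token that is never lost. We
have not treated the extensions sketched in \cite{OGB}, such as agent failure
or several starting points. It would be interesting to know whether an equally
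simple invariant gives the smaller number of agents obtained in \cite{AR}.

\end{document}
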